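\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Wp}{\mathcal{W}_p}
\newcommand{\Jm}{\mathcal{J}_{\max}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\title{Fast Rates for Distributionally Robust Relative-Reward Regression\\ via Joint Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust optimization (DRO) protects the alignment of language models against shifts in human preferences. The main result of Sahu and Wells is that their DRO-REBEL update has squared parameter error $\widetilde{\mathcal O}(d/n)$. It is stated once for Kullback--Leibler (KL) and once for Wasserstein ambiguity sets. We give a short proof of the KL theorem from duality, convexity and Markov's inequality. The proof asks nothing of the reward noise beyond boundedness, removes the factor $\log n$, and improves the dependence on the dual variable. The Wasserstein theorem cannot be proved at full strength, because it is false as stated: we give an instance that meets all of its hypotheses and has squared error at least of order $n^{-2/3}$. We prove a corrected version, which on a bounded sample space gives the rate $d/n$ at almost every radius.
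\end{abstract}

\section{Introduction}
Reinforcement learning from human feedback (RLHF) trains a policy on the preferences of one population and often deploys it on another. DRO guards against this by minimizing the worst expected loss over a ball of distributions around the training law. Sahu and Wells \cite{SW25} apply DRO to REBEL \cite{GCZ24}, whose policy update is a least-squares regression on reward differences. Their main result, \cite[Theorems 5.1 and 5.2]{SW25}, says that the empirical robust update is within squared distance $\widetilde{\mathcal O}(d/n)$ of the population one, for Wasserstein and KL balls respectively.

Their KL proof treats the policy parameter and the dual multiplier separately. The parameter is handled by Bousquet's inequality, Dudley's integral and a fixed point for a local Rademacher complexity. The multiplier needs a lower bound on the noise, two more uniform deviation bounds and a perturbation estimate for the dual gradient. Yet the dual problem is an ordinary convex risk minimization in all of its variables together. This suggests a question.

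\begin{center}
\begin{minipage}{0.9\linewidth}\itshape
Does the fast rate follow directly from joint convexity of the dual, without estimating the multiplier and without empirical process theory?
\end{minipage}
\end{center}

\textbf{Our contributions.} For KL balls it does. For Wasserstein balls the statement must first be corrected.
\begin{enumerate}
\item \textbf{A short proof of the KL fast rate.} Theorem~\ref{thm:kl} implies \cite[Theorem 5.2]{SW25}, including its constant, under fewer assumptions. The proof consists of one lemma on convex losses (Appendix~\ref{app:loc}) and one variance computation (Appendix~\ref{app:kl}). The only result it quotes is the standard KL duality formula.
\item \textbf{A counterexample to the Wasserstein fast rate.} Theorem~\ref{thm:counter} disproves \cite[Theorem 5.1]{SW25}. The instance does not depend on $n$, so no change of constants or logarithms repairs that statement.
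\item \textbf{A corrected Wasserstein rate.} The same lemma gives Theorem~\ref{thm:w}, which has one additional term and needs no selection or H\"older conditions.
\end{enumerate}

\subsection{Related Work}
\textbf{Robust RLHF:} Xu et al.\ \cite{XVP25} obtain squared parameter error of order $n^{-1/2}$ for robust direct preference optimization. The fast-rate statements studied here are due to Sahu and Wells \cite{SW25}. We know of no other proof of them, and we use none of their lemmas.

\textbf{Distributionally Robust Learning:} Writing a robust risk as a stochastic program in a few extra variables is standard \cite{DN21,GK23}. Li \cite{Li26} uses this form to find the sample complexity of estimating the robust value. Mandal \cite{Man26} obtains fast rates for robust policy learning under a margin condition, using strong concavity of the KL dual in its multipliers. Our KL argument needs no lower bound on that curvature.

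\textbf{Fast rates for convex losses:} The variance hypothesis of Lemma~\ref{lem:loc} is the Bernstein condition of \cite{BM06}. For exp-concave empirical risk minimization, Mehta \cite{Meh17} obtains $d\log n/n$ with a net. Puchkin and Zhivotovskiy \cite{PZ23} remove the logarithm by chaining, under an empirical strong convexity condition. Our proof borrows three known ideas. Integrating an exponential moment over the parameter set and comparing two temperatures is PAC-Bayesian localization, which Audibert and Catoni \cite{AC10} use to remove $\log n$ for randomized estimators. Integrating over a shrunken copy of a convex set comes from \cite{BK99,HAK07}. Moving a convex minimizer along a segment towards its target is classical \cite{HP93}.

\section{Preliminaries}
\subsection{Notations}
We write $Pf=\int f\,dP$, and $P_n$ for the empirical measure of $n$ independent draws from $P$. The symbol $\lesssim$ hides only a universal constant.

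\subsection{Divergences}
We use $D_{\KL}(Q\|R)=Q\log(dQ/dR)$, which is infinite unless $Q\ll R$. On a metric space $(\cZ,\mathsf d)$ and for $p\ge1$, we also use $\Wp(Q,R)=\inf(\E\,\mathsf d(Z,Z')^p)^{1/p}$, where the infimum is over couplings of $Q$ and $R$. For either choice of $D$, the ambiguity set $\mathcal B_D(R;\varepsilon)$ consists of the laws $Q$ whose divergence from $R$ is at most $\varepsilon>0$.

\section{Distributionally Robust REBEL}
Policies are log-linear: $\pi_\theta(a\mid x)\propto\exp\langle\theta,\psi(x,a)\rangle$. In each of $T$ rounds the learner holds a parameter $\theta_t\in\Theta$. An observation $z=(x,a^1,a^2,\Delta r)\in\cZ$ consists of a prompt, two responses drawn independently from $\pi_{\theta_t}$, and their possibly noisy reward difference. Given the past, round $t$ supplies $n_t$ independent observations with law $P_t^\circ$ and empirical measure $P_{n,t}^\circ$. With $\Delta\psi=\psi(x,a^1)-\psi(x,a^2)$, the REBEL loss of the round is
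\[
\ell_\theta=g_\theta^2,\qquad g_\theta(z)=\eta^{-1}\langle\theta-\theta_t,\Delta\psi\rangle-\Delta r .
\]
The robust risks are
\[
\cL^D_t(\theta)=\sup_{Q\in\mathcal B_D(P_t^\circ;\varepsilon)}Q\ell_\theta,\qquad
\cL^D_{n,t}(\theta)=\sup_{Q\in\mathcal B_D(P_{n,t}^\circ;\varepsilon)}Q\ell_\theta ,
\]
and $\theta_t^D$ and $\hat\theta_{n,t}^D$ denote minimizers over $\Theta$.

In all proofs we fix a round, condition on the past, and write $P,P_n,n,\cL,\cL_n,\theta^*,\hat\theta$ for these objects. A bound for one round with failure probability $\delta/T$ then gives a bound for all rounds with failure probability $\delta$.

\section{Theoretical Results}
We keep the standing assumptions of \cite{SW25}, in the following form.

\begin{assumption}[Bounded model]\label{as:bdd}
We have $\Theta=\{\theta\in\R^d:\|\theta\|_2\le B\}$, $\|\psi\|_2\le1$, and $|g_\theta|\le K_g$ on $\cZ$ for all $\theta\in\Theta$. We put $K=K_g^2$.
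\end{assumption}

\begin{remark}
Sahu and Wells take rewards that are linear in unit-bounded features with a coefficient of norm at most $F$. They use this bound throughout with $K_g=8B/\eta+2F$, and write $K_\ell$ for $K$. We do not need linearity of the reward.
\end{remark}

\begin{assumption}[Coverage]\label{as:cov}
There is $\kappa>0$ such that $Q[\Delta\psi\,\Delta\psi^\top]\succeq\kappa I$ for all $t$ and all $Q\in\mathcal B_D(P_t^\circ;\varepsilon)$.
\end{assumption}

Under coverage, $Q\ell_\theta-\kappa\eta^{-2}\|\theta\|_2^2$ is convex for every $Q$ in the ball, and hence so is its supremum over $Q$. Thus $\cL$ is strongly convex, and
\begin{equation}\label{eq:growth}
\cL(\theta)-\cL(\theta^*)\ge\kappa\eta^{-2}\|\theta-\theta^*\|_2^2\qquad(\theta\in\Theta).
\end{equation}

The next lemma is the only probabilistic step in our upper bounds.

\begin{lemma}[Localization by convexity]\label{lem:loc}
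Let $W\subset\R^k$ be compact and convex with nonempty interior, and let $w^*\in W$. Let $X_w(z)$ be convex in $w$ and $P$-integrable in $z$, with $X_{w^*}=0$, and put $E(w)=PX_w$. Suppose that for some seminorm $\|\cdot\|$, some $V>0$ and all $w\in W$,
\[
\|w-w^*\|^2\le E(w),\qquad |X_w-E(w)|\le V,\qquad \Var_P X_w\le V E(w).
\]
Then with probability at least $1-\delta$, every $\hat w\in W$ with $P_nX_{\hat w}\le0$ satisfies
\[
\|\hat w-w^*\|^2\le\frac{72V}{n}\log\frac{2\cdot8^k}{\delta}.
\]
\end{lemma}

\begin{proof}[Proof sketch]
Markov's inequality bounds the integral over $W$ of the exponentiated deviation between $P_nX_w$ and $PX_w$. By convexity, a distant $\hat w$ forces large deviations on a set of midpoints $(\hat w+v)/2$, and passing to midpoints costs only a factor $2^k$ in volume. The complete proof is in Appendix~\ref{app:loc}.
\end{proof}

\section{``Fast Rate'' Estimation Errors}
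We begin with KL ambiguity. Of the bounded dual domain assumed in \cite[Theorem 5.2]{SW25}, we need only the part that concerns the population optimum.

\begin{assumption}[KL multiplier]\label{as:kl}
There are constants $0<\underline\lambda\le\overline\lambda$ such that, in every round, the function $\lambda\mapsto\lambda\varepsilon+\lambda\log P_t^\circ\exp(\ell_{\theta_t^{\KL}}/\lambda)$ attains its infimum over $\lambda>0$ at some $\lambda^*\in[\underline\lambda,\overline\lambda]$.
\end{assumption}

\begin{theorem}[Fast rate under KL ambiguity]\label{thm:kl}
Let Assumptions \ref{as:bdd}, \ref{as:cov} and \ref{as:kl} hold, let $\delta\in(0,1)$, and put $\beta=K/\underline\lambda$. With probability at least $1-\delta$, in all $T$ rounds,
\[
\|\hat\theta^{\KL}_{n,t}-\theta^{\KL}_t\|_2^2\lesssim\frac{\eta^2}{\kappa}\,K(1+\beta)^3e^{\beta}\,\frac{d+\log(T/\delta)}{n_t}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
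The dual loss $f_w=\lambda\varepsilon+b+\lambda(e^{(\ell_\theta-b)/\lambda}-1)$ is convex in $w=(\theta,\lambda,b)$. Its excess risk controls the change in the residual $g_\theta$ and the change in the adversary's weight $e^{(\ell_\theta-b)/\lambda}$. The difference $f_w(z)-f_w(z')$ depends on $w$ only through residuals and weights. So the excess risk controls the variance, even if $\lambda$ itself is poorly determined, and Lemma~\ref{lem:loc} applies. The complete proof is in Appendix~\ref{app:kl}.
\end{proof}

\begin{remark}[Recovering the original statement]
The bound of \cite[Theorem 5.2]{SW25} is $\eta^2\kappa^{-1}C_{\KL}(d\log n_t+\log(T/\delta))/n_t$. There $\Jm=e^\beta$, and $C_{\KL}$ is the sum of a nonnegative noise-dependent term and
\[
\Jm^2(1+K^2/\underline\lambda)+\overline\lambda(\Jm-1)\ \ge\ K(\beta e^{2\beta}+1).
\]
Since $(1+\beta)^2\le2e^\beta$ and $e^{2\beta}\le1+2\beta e^{2\beta}$, we have
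\[
K(1+\beta)^3e^\beta\le2K(1+\beta)e^{2\beta}\le 2K(1+3\beta e^{2\beta})\le6\,C_{\KL}.
\]
Thus Theorem~\ref{thm:kl} gives their bound with a universal implied constant for all $n_t\ge2$.
\end{remark}

We turn to Wasserstein ambiguity. The claim of \cite[Theorem 5.1]{SW25} is a squared error $\mathcal O(1/n_t)$ for each fixed instance and fixed $\delta$. Besides linear rewards and Assumptions \ref{as:bdd} and \ref{as:cov}, its hypotheses are the following \cite[Assumptions D.1--D.4]{SW25}.
\begin{itemize}
\item[(W1)] The space $\cZ$ is proper and Polish, and the loss is upper semicontinuous in $z$.
\item[(W2)] The dual objective in \eqref{eq:wdual} is lower semicontinuous in the multiplier $\Delta$, and the optimal multipliers lie in a fixed interval $[0,\overline\Delta]$.
\item[(W3)] For a measurable maximizer $z^\sharp$ of $z'\mapsto\ell_\theta(z')-\Delta\,\mathsf d(z,z')^p$, the gradient $(\nabla_\theta\ell_\theta)(z^\sharp)$ is bounded and H\"older continuous in $\Delta\in[0,\overline\Delta]$, in $L_2(Q)$ uniformly over all laws $Q$ of $z$.
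\end{itemize}

\begin{theorem}[Failure of the fast rate under Wasserstein ambiguity]\label{thm:counter}
There is an instance with $d=T=1$, $p=2$, linear rewards and a compact Euclidean sample space that satisfies Assumptions \ref{as:bdd} and \ref{as:cov} and \textup{(W1)--(W3)}, uniformly in $\theta\in\Theta$, and has the following property. For some $c>0$ and all large $n$,
\[
\Pr\bigl(|\hat\theta^{\mathcal W_2}_{n,0}-\theta_0^{\mathcal W_2}|^2\ge c\,n^{-2/3}\bigr)\ge1/5 .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Sampling can leave the adversary with spare transport budget of order $n^{-1/2}$. In our instance a cost of order $\gamma^3$ buys a change of order $\gamma^2$ in the gradient. The minimizer therefore moves by at least order $n^{-1/3}$. The complete proof is in Appendix~\ref{app:counter}.
\end{proof}

A correct bound must account for this sensitivity to the budget. Let $v_t(\varrho)$ be the minimum of $\cL_t^{\Wp}$ when the radius is $\varrho^{1/p}$. Let $\Delta_t^*$ be an optimal population multiplier at $\theta_t^{\Wp}$ for the radius $\varepsilon$. Define
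\[
\Gamma_t=K+\sup_{0<s\le1/2}\frac{2v_t(\varepsilon^p)-v_t((1+s)\varepsilon^p)-v_t((1-s)\varepsilon^p)}{s^2},\qquad
c_t=\frac{\min\{\diam(\cZ)^p,\,K/\Delta_t^*\}}{\varepsilon^p}.
\]

\begin{theorem}[Corrected fast rate under Wasserstein ambiguity]\label{thm:w}
Let Assumptions \ref{as:bdd} and \ref{as:cov} and \textup{(W1)} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, in all $T$ rounds,
\[
\|\hat\theta^{\Wp}_{n,t}-\theta^{\Wp}_t\|_2^2\lesssim\Bigl(\frac{\eta^2K_g^2}{\kappa^2}+\frac{\eta^2c_t^2\,\Gamma_t}{\kappa}\Bigr)\frac{d+\log(T/\delta)}{n_t}.
\]
For each fixed nominal law, $\Gamma_t$ is finite for Lebesgue-almost every $\varepsilon>0$.
\end{theorem}

\begin{proof}[Proof sketch]
Finiteness of $\Gamma_t$ gives quadratic growth of the dual risk in $\Delta$, and coverage gives it in $\theta$. Lemma~\ref{lem:loc} then applies to $w=(\theta,\Delta)$. The complete proof is in Appendix~\ref{app:w}.
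\end{proof}

\paragraph{Discussion.} The gap in the Wasserstein proof is in the last step of \cite[Appendix D]{SW25}. Uniform concentration compares the empirical gradient with the population gradient at the \emph{empirical} multiplier. Optimality of $\theta^*$ constrains the population gradient only at the \emph{population} multiplier. The difference between these two population gradients is never bounded, and in our example it has order $n^{-1/3}$. In Theorem~\ref{thm:w}, the first term is at most the bound claimed in \cite{SW25}, and the second pays for the multiplier. The second term depends on the instance and can be infinite. Since $P_t^\circ$ depends on the radii of earlier rounds, the almost-everywhere statement concerns one round at a time.

\section{Conclusion}
The KL fast rate for DRO-REBEL follows from convexity and one variance estimate once the parameter and the dual variables are treated together. For Wasserstein balls the same argument needs regularity of the optimal value in the budget, and without it the rate can fail. We have not determined the worst possible rate under (W1)--(W3).

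\appendix
\part*{Appendix}

\section{Auxiliary Technical Tools}
\subsection{Duality}
We quote two standard formulas. Let $R$ be a probability measure, let $\ell$ be bounded and measurable, and let $\varepsilon>0$. The KL case of \cite[Proposition 1]{DN21} is
\begin{equation}\label{eq:kldual}
\sup_{D_{\KL}(Q\|R)\le\varepsilon}Q\ell=\inf_{\lambda>0}\bigl\{\lambda\varepsilon+\lambda\log Re^{\ell/\lambda}\bigr\}.
\end{equation}
If $(\cZ,\mathsf d)$ is Polish and $\ell$ is also upper semicontinuous, then \cite[Theorem 1]{GK23} gives
\begin{equation}\label{eq:wdual}
\sup_{\Wp(Q,R)\le\varepsilon}Q\ell=\min_{\Delta\ge0}\Bigl\{\Delta\varepsilon^p+\int\sup_{z'}\bigl[\ell(z')-\Delta\,\mathsf d(z,z')^p\bigr]R(dz)\Bigr\}.
\end{equation}
If $\ell\ge0$, every minimizer in \eqref{eq:wdual} is at most $(\sup\ell)/\varepsilon^p$. Indeed, the objective is at least $\Delta\varepsilon^p$ and equals $\sup\ell$ at $\Delta=0$.

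\subsection{Proof of Lemma~\ref{lem:loc}}\label{app:loc}
Translate so that $w^*=0$. Put
\[
N=\frac{n}{4V},\qquad \zeta(w)=N|P_nX_w-E(w)|-\tfrac12NE(w).
\]
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $P\exp(\pm(X_w-E(w))/4V)\le\exp(E(w)/16V)$. By independence, $\E e^{\zeta(w)}\le2e^{-NE(w)/4}$. Integrate over $W$ with Lebesgue measure and apply Markov's inequality. With probability at least $1-\delta$,
\begin{equation}\label{eq:markov}
\int_We^{\zeta}\le\frac2\delta\int_We^{-NE/4}\le\frac{2\cdot4^k}{\delta}\int_We^{-NE}.
\end{equation}
The second inequality is a change of variables, using $E(v)/4\ge E(v/4)$ and $W/4\subset W$.

Suppose that \eqref{eq:markov} holds and $P_nX_{\hat w}\le0$. For $v\in W$ let $m=(\hat w+v)/2\in W$. Convexity gives $P_nX_m\le\frac12P_nX_v$, so
\[
\tfrac12NE(m)-\zeta(m)\le NP_nX_m\le\tfrac12NP_nX_v\le\tfrac34NE(v)+\tfrac12\zeta(v).
\]
Also $\|\hat w\|^2\le(2\|m\|+\|v\|)^2\le6E(m)+3E(v)$. Together these give
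\[
N\|\hat w\|^2\le12\zeta(m)+6\zeta(v)+12NE(v).
\]
Divide by $18$ and use $E\ge0$ and convexity of the exponential:
\[
e^{N\|\hat w\|^2/18}\,e^{-NE(v)}\le\tfrac23e^{\zeta(m)}+\tfrac13e^{\zeta(v)}.
\]
The integral of the right side over $v\in W$ is at most $2^k\int_We^\zeta$. Comparing with \eqref{eq:markov} gives $e^{N\|\hat w\|^2/18}\le2\cdot8^k/\delta$. \qed

\section{Proof of the KL Fast Rate (Theorem~\ref{thm:kl})}\label{app:kl}

\subsection{Part I: Passing to one convex problem}
For $w=(\theta,\lambda,b)\in\Theta\times(0,\infty)\times\R$, define
\[
u=(\ell_\theta-b)/\lambda,\qquad q=e^u,\qquad f_w=\lambda\varepsilon+b+\lambda(q-1).
\]
The map $(y,\lambda)\mapsto\lambda e^{y/\lambda}$ is convex and increasing in $y$, so $f_w$ is convex in $w$. For any law $R$, the minimum of $Rf_w$ over $b$ is attained at $b=\lambda\log Re^{\ell_\theta/\lambda}\in[0,K]$. At that point $Rq=1$ and $Rf_w$ is the objective in \eqref{eq:kldual}. Hence
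\[
\cL(\theta)=\inf_{\lambda,b}Pf_w,\qquad \cL_n(\theta)=\inf_{\lambda,b}P_nf_w .
\]
These infima are at most $K$, while $f_w\ge\lambda\varepsilon$. So they do not change if $w$ is restricted to $W_0=\Theta\times[0,2K/\varepsilon]\times[0,K]$, with $\lambda>0$.

By Assumption~\ref{as:kl}, $Pf_w$ has a minimizer $w^*=(\theta^*,\lambda^*,b^*)\in W_0$. A subscript $*$ denotes evaluation at $w^*$, so $Pq_*=1$. Put $X_w=f_w-f_{w^*}$ and $E(w)=PX_w$. By \eqref{eq:growth},
\begin{equation}\label{eq:klgrowth}
E(w)\ge\cL(\theta)-\cL(\theta^*)\ge\kappa\eta^{-2}\|\theta-\theta^*\|_2^2 .
\end{equation}

To stay away from $\lambda=0$, shrink $W_0$ towards $w^*$. Set
\[
A=1+K/\lambda^*,\qquad W=w^*+(W_0-w^*)/A,\qquad \bar q=\max(1,e\,q_*).
\]
On $W$ we have $\lambda\ge(1-1/A)\lambda^*=K/A$. Convexity gives $\ell_\theta-b\le(1-1/A)\lambda^*u_*+K/A=(K/A)(u_*+1)$, and so $u\le\max(0,u_*+1)$. Since $u_*\le A-1$, we obtain on $W$
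\begin{equation}\label{eq:env}
K/\lambda\le A,\qquad q\le\bar q\le e^A,\qquad P\bar q\le1+e<4 .
\end{equation}

Choose $w_j=(\hat\theta,\lambda_j,b_j)\in W_0$ with $P_nf_{w_j}\to\cL_n(\hat\theta)$, and note that $\cL_n(\hat\theta)\le\cL_n(\theta^*)\le P_nf_{w^*}$. Let $\hat w\in W$ be a limit point of $w^*+(w_j-w^*)/A$. Its first component is $\theta^*+(\hat\theta-\theta^*)/A$. By convexity and continuity, $P_nX_{\hat w}\le0$.

\subsection{Part II: Bounding the excess risk from below}
Fix $w\in W$ and put $h=u-u_*$. We have
\begin{gather*}
\nabla f_{w^*}=\bigl(q_*\nabla\ell_*,\ \varepsilon-1+q_*(1-u_*),\ 1-q_*\bigr),\\
\lambda h=\langle\nabla\ell_*,\theta-\theta^*\rangle+(g_\theta-g_*)^2-(b-b^*)-(\lambda-\lambda^*)u_* .
\end{gather*}
Substitution gives the identity
\[
X_w=\langle\nabla f_{w^*},w-w^*\rangle+q_*(g_\theta-g_*)^2+\lambda q_*(e^h-1-h).
\]
The first term has nonnegative mean because $w^*$ is a minimizer. For the last term we use $e^h-1-h\ge(e^{h/2}-1)^2$, which is equivalent to $e^{h/2}\ge1+h/2$ and is the usual comparison of KL and Hellinger distances. Thus
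\begin{equation}\label{eq:curv}
E(w)\ge P\bigl[q_*(g_\theta-g_*)^2+\lambda(\sqrt q-\sqrt{q_*})^2\bigr].
\end{equation}

\subsection{Part III: Bounding the variance}
Take two points $z,z'$, and let a prime denote evaluation at $z'$. Since $\lambda(u-u')=\ell_\theta-\ell_\theta'$,
\begin{equation}\label{eq:pair}
f_w-f_w'=\lambda(e^u-e^{u'})=(\ell_\theta-\ell_\theta')\,M(u),\qquad M(u)=\int_0^1e^{su+(1-s)u'}\,ds .
\end{equation}
In particular $|X_w-X_w'|\le2Ke^A$ by \eqref{eq:env}, and so $|X_w-E(w)|\le2Ke^A$.

For $\tau\in[0,1]$ let $u_\tau=u_*+\tau h$. By \eqref{eq:env}, $e^{u_\tau}\le\bar q$ and $|u_\tau-u_\tau'|\le A$. Hence
\[
M(u_\tau)\le e^{(A+u_\tau+u_\tau')/2},\qquad |\partial_\tau M(u_\tau)|\le(|h|+|h'|)\,M(u_\tau).
\]
Because $\int_0^1|h|e^{u_\tau/2}d\tau=2|\sqrt q-\sqrt{q_*}|$, integration in $\tau$ gives
\[
|M(u)-M(u_*)|\le2e^{A/2}\Bigl(|\sqrt q-\sqrt{q_*}|\sqrt{\bar q'}+|\sqrt{q'}-\sqrt{q_*'}|\sqrt{\bar q}\Bigr).
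\]
By \eqref{eq:pair},
\[
X_w-X_w'=(\ell_\theta-\ell_\theta')\bigl(M(u)-M(u_*)\bigr)+\bigl((\ell_\theta-\ell_*)-(\ell_\theta-\ell_*)'\bigr)M(u_*).
\]
Using $M(u_*)\le e^{A/2}\sqrt{q_*q_*'}$ and $|\ell_\theta-\ell_*|\le2\sqrt K|g_\theta-g_*|$, we get
\[
|X_w-X_w'|\le e^{A/2}\bigl(S\sqrt{\bar q'}+S'\sqrt{\bar q}\bigr),\qquad
S=2K|\sqrt q-\sqrt{q_*}|+2\sqrt{Kq_*}\,|g_\theta-g_*| .
\]
Cauchy--Schwarz and \eqref{eq:curv} give $PS^2\le(4K^2/\lambda+4K)E(w)\le8KA\,E(w)$. Drawing $z,z'$ independently from $P$, we conclude that
\[
\Var_PX_w=\tfrac12\E(X_w-X_w')^2\le2e^A\,PS^2\,P\bar q\le64KAe^A\,E(w).
\]

\subsection{Part IV: Applying the lemma}
By Part III and \eqref{eq:klgrowth}, Lemma~\ref{lem:loc} applies with $k=d+2$, $V=64KAe^A$ and $\|w\|=\sqrt\kappa\,\|\theta\|_2/\eta$. For the point $\hat w$ of Part I it gives, with probability at least $1-\delta/T$,
\[
\frac{\kappa}{\eta^2A^2}\|\hat\theta-\theta^*\|_2^2\le\frac{72\cdot64\,KAe^A}{n}\log\frac{2\cdot8^{d+2}\,T}{\delta}.
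\]
Since $A\le1+\beta$, the theorem follows. \qed

\section{Proofs for Wasserstein Ambiguity}

\subsection{Proof of the counterexample (Theorem~\ref{thm:counter})}\label{app:counter}

\textbf{Part I: The instance.} Prompts $x=(x_1,x_2)$ range over the closed unit disc, and responses over $\{+1,-1\}$. Let $m=(1,\sqrt3)$ and
\begin{gather*}
Y(x)=20+2\langle m,x\rangle-|x|^2-2|x|\in[13,21],\qquad G(x)=x_1-\tfrac14,\\
r(x,a)=\frac a2\sqrt{Y(x)},\qquad \psi(x,a)=\frac{a\,G(x)}{2\sqrt{Y(x)}} .
\end{gather*}
The reward is linear in the feature $r/3$, with $F=3$. It is observed without noise, so we identify $z$ with $(x,a^1,a^2)$. Take $\eta=1$ and $\theta_0=0$, so the policy is uniform. The loss vanishes on ties $a^1=a^2$, and otherwise equals
\[
l_\theta(x)=Y-2\theta G+\theta^2G^2/Y .
\]

Choose $B>0$ so small that, for $|\theta|\le B$, we have $12\le l_\theta\le22$ and $l_\theta+|x|^2/4$ is concave. To see that this is possible, replace $Y$ by the smooth function $20+2\langle m,x\rangle-(|x|^2+\nu^2)/2-2\nu\ge13$ of $x$ and $\nu\in[0,1]$. At $\theta=0$ the resulting function $\tilde l_\theta(x,\nu)$ has Hessian $-I$ and $\partial_\nu\tilde l_\theta\le-2$. For small $|\theta|$ it therefore has Hessian at most $-I/2$ and decreases in $\nu$. Substituting the convex function $\nu=|x|$ gives the claim.

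Let $\sigma=1/100$. Give $\cZ$ the Euclidean metric of $\R^3$ by placing $(x,a^1,a^2)$ above $x$ at height $0,\sigma,-\sigma,1$ for the pairs $(+,-),(+,+),(-,-),(-,+)$ respectively. Prompts are uniform on the two points $x^{(0)}=(0,-2\sigma)$ and $x^{(1)}=m/2$. The radius is given by $\varepsilon^2=5\sigma^2/2$.

\textbf{Part II: Checking the hypotheses.} Assumption~\ref{as:bdd} holds with $K_g=8B/\eta+2F$, and (W1) holds because $\cZ$ is compact and the loss is continuous. The dual objective is Lipschitz in $\Delta$, so (W2) holds with $\overline\Delta=22/\varepsilon^2$, for every nominal law and every $\theta$.

The law $P$ has an atom of mass $1/8$ at $(x^{(1)},-,+)$. By Markov's inequality, every $Q$ in the ball keeps mass at least $1/8-64\varepsilon^2>1/10$ within distance $1/8$ of this atom. There the pair is $(-,+)$ and $G\ge1/8$. So Assumption~\ref{as:cov} holds with $\kappa=1/(10\cdot64\cdot21)$.

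For $\Delta\le\overline\Delta$, changing a tie into the pair $(+,-)$ is penalized by $\Delta\sigma^2\le8.8$ and gains at least $12$. Hence the inner maximizer is never a tie, and
\begin{equation}\label{eq:inner}
\sup_{z'}\bigl[\ell_\theta(z')-\Delta\,\mathsf d(z,z')^2\bigr]=\max_{|y|\le1}\bigl[l_\theta(y)-\Delta|y-x|^2\bigr]-\Delta\sigma^2\mathbf 1\{a^1=a^2\}.
\end{equation}
By strong concavity the maximizer $y_\Delta$ is unique, and so it is continuous in $(\Delta,\theta,x)$. Adding the optimality inequalities for $\Delta$ and $\Delta'$ gives
\[
\tfrac12|y_\Delta-y_{\Delta'}|^2\le|\Delta-\Delta'|\,\bigl||y_\Delta-x|^2-|y_{\Delta'}-x|^2\bigr|\le4|\Delta-\Delta'|\,|y_\Delta-y_{\Delta'}| .
\]
Thus $y_\Delta$ is $8$-Lipschitz in $\Delta$. The derivative $\partial_\theta l_\theta(y)$ is bounded and Lipschitz in $y$. So (W3) holds with exponent $1$, uniformly in $z$ and $\theta$.

\textbf{Part III: The robust risk near zero.} Let $R$ be $P$ or $P_n$, with robust risk $\cL_R$. Let $\mu$ be the $R$-probability of the prompt $x^{(0)}$, and $\tau$ that of a tie. For $\gamma\in[0,1]$, consider \eqref{eq:inner} at $\theta=0$ and $\Delta=(\sqrt3-\gamma)/(2\sigma)\le\overline\Delta$. The prompt $x^{(1)}$ maximizes $Y$, so it does not move. For $x^{(0)}$, the objective is $2\langle(1,\gamma),y\rangle-2|y|-(1+\Delta)|y|^2$ up to a constant, and its maximizer is
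\[
y=\frac{1-(1+\gamma^2)^{-1/2}}{1+\Delta}\,(1,\gamma).
\]
Thus $y_1\asymp\gamma^2$ and $y_2\asymp\gamma^3$ as $\gamma\downarrow0$.

Let $Q$ be the law obtained from $R$ by moving $x^{(0)}$ to $y$ and all ties to $(+,-)$. This move costs $\mu|y-x^{(0)}|^2+\tau\sigma^2$, which equals $\varepsilon^2$ exactly when
\begin{equation}\label{eq:budget}
\mu\bigl(|y|^2+4\sigma y_2\bigr)=4\sigma^2\bigl(\tfrac12-\mu\bigr)+\sigma^2\bigl(\tfrac12-\tau\bigr).
\end{equation}
Suppose that \eqref{eq:budget} holds. Then $Q$ is feasible and $Q\ell_0$ equals the dual objective at $\Delta$, so both equal $\cL_R(0)$. Put $s=QG=\mu y_1+(1-2\mu)/4$. We claim that
\begin{equation}\label{eq:sandwich}
-2\theta s\le\cL_R(\theta)-\cL_R(0)\le-2\theta s+2\theta^2\qquad(|\theta|\le B).
\end{equation}
The lower bound follows from $\cL_R(\theta)\ge Q\ell_\theta$ and $l_\theta\ge Y-2\theta G$. For the upper bound, use the same $\Delta$ in \eqref{eq:wdual}. Since $Y+|x|^2$ is concave, moving a distance $\xi$ from an inner maximizer lowers the objective for $\theta=0$ by at least $\xi^2$. It raises $-2\theta G$ by at most $2|\theta|\xi$, so the net gain is at most $\theta^2$. The remaining term $\theta^2G^2/Y$ is also at most $\theta^2$.

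\textbf{Part IV: Comparing the minimizers.} For $R=P$ we have $\mu=\tau=1/2$, and $\gamma=0$ solves \eqref{eq:budget} with $s=0$. By \eqref{eq:sandwich} and \eqref{eq:growth}, $\theta^*=0$.

For $R=P_n$, the counts $n\mu$ and $n\tau$ are independent $\mathrm{Bin}(n,1/2)$ variables. Consider the event that $\sqrt n(\frac12-\mu)$ and $\sqrt n(\frac12-\tau)$ both lie in $[0.01,2]$. By the central limit theorem its probability tends to $\Pr(0.02\le\mathcal N(0,1)\le4)^2>0.24$. On this event the right side of \eqref{eq:budget} is positive and of order $n^{-1/2}$. The left side is continuous in $\gamma$ and of order $\gamma^3$. So for large $n$ there is a solution $\gamma\asymp n^{-1/6}$, and it has $0<s\asymp n^{-1/3}$. Then $s/2\in\Theta$, and \eqref{eq:sandwich} gives
\[
-2\hat\theta s\le\cL_n(\hat\theta)-\cL_n(0)\le\cL_n(s/2)-\cL_n(0)\le-s^2/2 .
\]
Hence $\hat\theta-\theta^*\ge s/4\asymp n^{-1/3}$. \qed

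\subsection{Proof of the corrected rate (Theorem~\ref{thm:w})}\label{app:w}
Drop the index $t$ and put $\varrho=\varepsilon^p$. We may assume that $c$ and $\Gamma$ are finite. For $w=(\theta,\Delta)\in W=\Theta\times[0,K/\varrho]$, let
\[
\Phi_w(z)=\sup_{z'}\bigl[\ell_\theta(z')-\Delta\,\mathsf d(z,z')^p\bigr]\in[0,K],\qquad f_w=\Delta\varrho+\Phi_w .
\]
Both are convex in $w$. By \eqref{eq:wdual}, $w^*=(\theta^*,\Delta^*)$ minimizes $Pf_w$, and some $\hat w=(\hat\theta,\hat\Delta)\in W$ minimizes $P_nf_w$. Put $X_w=f_w-f_{w^*}$ and $E(w)=PX_w$. By \eqref{eq:growth}, $E(w)\ge\kappa\eta^{-2}\|\theta-\theta^*\|_2^2$.

By \eqref{eq:wdual}, $v$ is an infimum of affine functions. It is therefore concave, and $\Gamma\ge K$. Let $y=\varrho(\Delta-\Delta^*)\in[-K,K]$. For $|s|\le1/2$,
\[
2v(\varrho)-\Gamma s^2\le v((1+s)\varrho)+v((1-s)\varrho)\le(Pf_w+s\varrho\Delta)+(Pf_{w^*}-s\varrho\Delta^*)=2v(\varrho)+E(w)+sy .
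\]
Taking $s=-y/(2\Gamma)$ gives $y^2\le4\Gamma E(w)$.

Like the loss, $\Phi_w$ is $4K_g/\eta$-Lipschitz in $\theta$. As a function of $\Delta$ it is $\diam(\cZ)^p$-Lipschitz. It is also convex and nonincreasing with values in $[0,K]$, so every chord through $\Delta^*$ has slope in $[-K/\Delta^*,0]$. Therefore
\[
\Var_PX_w\le\Bigl(\frac{4K_g}{\eta}\|\theta-\theta^*\|_2+c|y|\Bigr)^2\le VE(w),\qquad V=\frac{32K}{\kappa}+8c^2\Gamma .
\]
Since $\|\Delta\psi\|_2\le2$, we have $\kappa\le4$, and so $|X_w-E(w)|\le2K\le V$. Lemma~\ref{lem:loc} with $k=d+1$ and $\|w\|=\sqrt\kappa\,\|\theta\|_2/\eta$ gives the stated bound.

Finally, a concave function on $(0,\infty)$ has a second-order Taylor expansion at almost every point. At such a point $\varrho$, the quotient defining $\Gamma$ is bounded as $s\downarrow0$. It is bounded away from $s=0$ because $0\le v\le K$. \qed

\end{document}
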